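# Waves of hubs and the size a spliced preferential attachment network needs to reach its limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The growth mechanism of a network is often inferred from one snapshot by fitting the limiting degree distribution of a preferential attachment model. In the spliced model of Boughen, Lee and Palacios Ramirez, the preference function is $k^\alpha+\varepsilon$ up to a splice point $k_0$ and linear beyond it. We ask how many nodes $n$ are needed, as $k_0\to\infty$, before the limiting distribution describes the network, and we answer this for every $\alpha>1$. The empirical survival function has vanishing relative error below the splice point if and only if $\log n/(\log k_0)^2\to\infty$, whereas $k_0^\alpha$ independent observations would suffice. At polynomial sizes $n=k_0^x$, the monopoly of a single node ends at a sharp threshold, and infinitely many explicit phase transitions follow as successive generations of hubs take over. Between these transitions, the snapshot likelihood recovers $\alpha$ and $\varepsilon$ but places the splice point at $k_0^{u(x)+o(1)}$, for an explicit sawtooth function $u$.

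## 1 Introduction

Preferential attachment, popularised by Barabási and Albert (1999), explains the degrees of a network through the way it grew. Each new node links to an existing node of degree $k$ with probability proportional to a preference function $b(k)$. For a wide class of such functions, Rudas et al. (2007) obtained the limiting degree distribution in closed form. Boughen et al. (2025) use this formula as a likelihood, with a preference function that is a power up to a *splice point* $k_0$ and linear afterwards. Their model allows a super-linear power, and their prior for $k_0$ extends to $10^4$.

A super-linear power places the model between two theories. Until some node reaches degree $k_0$, the splice has no effect and one node collects almost every edge. This monopoly was predicted by Krapivsky and Redner (2001). Its structure was established by Oliveira and Spencer (2005), and studied further by Sethuraman and Venkataramani (2017) and Iyer and Lodewijks (2023). If instead $k_0$ is fixed and the network grows indefinitely, there is no monopoly and the formula of Rudas et al. (2007) applies.

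Much is known about convergence for a fixed growth rule. Banerjee et al. (2023) give quantitative bounds, while Janson (2004) and Iksanov et al. (2024) describe the fluctuations of urns and branching processes. Gao and van der Vaart (2021) prove consistency of a snapshot estimator for sub-linear and affine preference functions. These results are not uniform in a splice point, so they do not say when one regime gives way to the other. Krapivsky and Krioukov (2008) studied a different transient, namely the one that precedes the monopoly.

In this paper we ask how large the network must be, in terms of $k_0$, for its limiting degree distribution to apply, and what the network looks like before then. A natural guess is that it suffices to have many nodes beyond the splice point. We show that this is false. Such nodes appear in synchronised waves, and no polynomial size is enough for the waves to merge.

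Two ingredients have precedents elsewhere. The dominant wave is selected by an optimisation over the integers, of the kind found by Bhamidi et al. (2013) for first passage percolation on the complete graph. The merging of the waves resembles the loss of synchrony in cell populations with nearly deterministic lifetimes (Chiorino et al. 2001).

Section 2 recalls the model, states the results and draws their consequences for inference. Section 3 discusses their scope. The proofs are in Appendix A.

## 2 Spliced Model with a Large Splice Point

We first examine how the limiting distribution depends on the splice point. We then compare it with the network at finite sizes, and finally turn to inference.

### 2.1 From the growth rule to the limiting degree distribution

The network is a tree grown from a single node, and the *degree* of a node is its number of children. Each new node chooses its parent with probability proportional to $b(\text{degree})$, where

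$$
b(k)=\begin{cases}k^\alpha+\varepsilon,&k\le k_0,\\ k_0^\alpha+\varepsilon+\beta(k-k_0),&k>k_0.\end{cases}\tag{1}
$$

Equivalently, each node of degree $k$ gives birth at rate $b(k)$ in continuous time, and the tree is observed when it has $n$ nodes. We write $\bar F_n(k)$ for the proportion of these nodes with degree greater than $k$, and $\Delta_n$ for the maximum degree. A *hub* is a node of degree at least $k_0$.

Let

$$P_k(\lambda)=\prod_{i=0}^{k-1}\frac{b(i)}{\lambda+b(i)},$$

which is the Laplace transform of the age at which a node has its $k$th child. The Malthusian parameter $\lambda^*>\beta$ solves $\sum_{k\ge1}P_k(\lambda^*)=1$. For fixed $k_0$, Rudas et al. (2007) show that $\bar F_n(k)$ converges almost surely to

$$\bar F(k)=P_{k+1}(\lambda^*).$$

The corresponding mass function $f$ satisfies

$$b(k)f(k)=\lambda^*\bar F(k),\qquad \sum_{k\ge0}\bar F(k)=1.\tag{2}$$

From now on, $\alpha>1$ and $\beta,\varepsilon>0$ are fixed, and all limits are taken as $k_0\to\infty$ with $n=n(k_0)$. Put

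$$q=\frac{\alpha}{\alpha-1},\qquad c_\alpha=\frac{\alpha}{\pi}\sin\frac{\pi}{\alpha}.$$

**Proposition 2.1.** *We have $\lambda^*\sim(c_\alpha\log k_0)^\alpha$ and $\bar F(k_0-1)\sim\lambda^*/k_0^\alpha$. Both relations are uniform for $(\alpha,\varepsilon,\beta)$ in compact subsets of $(1,\infty)\times(0,\infty)^2$. See Appendix A.1 for the proof.*

In particular, the tail index $\lambda^*/\beta$ diverges. A long super-linear body therefore produces a limiting distribution with a very light power-law tail.

### 2.2 Network size required by the limiting degree distribution

Since large degrees matter in applications, we measure the error on a relative scale:

$$Q_n(k)=\frac{\bar F_n(k)}{\bar F(k)},\qquad D_n=\max_{0\le k<k_0}|Q_n(k)-1|.$$

For an independent sample from $f$, the ratio $Q_n(k)$ is a martingale in $k$, and Doob's inequality gives $\mathbb E D_n^2\le4/(n\bar F(k_0-1))$. By Proposition 2.1, a sample of size $k_0^\alpha$ would then make $D_n$ vanish. The network needs far more. For $V>0$, define the theta function

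$$
\Theta_V(y)=\sum_{j\in\mathbb Z}\frac{e^{-(y-j)^2/(2V)}}{\sqrt{2\pi V}}=1+2\sum_{i\ge1}e^{-2\pi^2i^2V}\cos(2\pi iy).
$$

**Theorem 2.2.** *$D_n\to0$ in probability if and only if*

$$\frac{\log n}{(\log k_0)^2}\to\infty .$$

*Furthermore:*

*(a) If $\log n=O((\log k_0)^2)$, then $\Pr(D_n>\eta)\to1$ for some $\eta>0$.*

*(b) If $\log n/(\log k_0)^2\to qV$ with $0<V<\infty$, then in probability*

$$\frac{\max_{k<k_0}Q_n(k)}{\min_{k<k_0}Q_n(k)}\to\frac{\Theta_V(0)}{\Theta_V(1/2)}>1 .$$

*See Appendix A.5 for the proof.*

### 2.3 Behaviour of networks of polynomial size

We now describe what replaces the limiting distribution when $n$ is a power of $k_0$. The first hub appears when $n$ is of order $k_0$, but its monopoly lasts until the much larger size

$$n_c=\frac{q^{1-\alpha}}{c_\alpha^{\alpha}}\,\frac{k_0^\alpha}{(\log k_0)^{\alpha-1}}.$$

**Theorem 2.3.** *If $\log n/\log k_0\to x\in(1,\alpha]$, then $\Delta_n/\min(n,n_c)\to1$ in probability. See Appendix A.6 for the proof.*

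For larger networks, define the critical exponents

$$x_j=\alpha\left(j+1-\frac{j^q}{(j+1)^q-j^q}\right),\qquad j=0,1,2,\ldots$$

Here $x_0=\alpha$, and the mean value theorem gives $\alpha+j<x_j<\alpha+j+1$ for $j\ge1$. Between consecutive critical exponents, set

$$u(x)=\frac{\alpha(j+1)-x}{(\alpha-1)j},\qquad x_{j-1}<x<x_j .\tag{3}$$

This function decreases linearly on each interval and jumps upwards at each $x_j$ with $j\geq1$.

**Theorem 2.4.** *Let $\log n/\log k_0\to x\in(x_{j-1},x_j)$ for some $j\ge1$, and write $u=u(x)$. Then the following hold in probability.*

*(a) $Q_n(k)\to u^{-\alpha(k+1)}$ for every fixed $k$, and $Q_n(k_0-1)\to u^{\alpha}$.*

*(b) The proportion of nodes lying exactly $j+1$ generations below the first hub tends to one.*

*(c) $\Delta_n/n_c\to j\,(q/u)^{\alpha-1}$.*

*See Appendix A.6 for the proof.*

**Corollary 2.5.** *In the setting of Theorem 2.4, $\bar F_n(0)/\bar F(0)\to1$ in probability if and only if $x-\alpha$ is an integer.*

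*Proof.* By (3), $u(x)=1$ exactly when $x=\alpha+j$. This is the only point of $\alpha+\mathbb Z$ in $(x_{j-1},x_j)$. $\square$

The intuition is as follows. A hub has so many children that a few of them become hubs exceptionally quickly. Conditionally on being that quick, the time they take is nearly deterministic. Hubs therefore arrive in distinct generations, and at $x_j$ one generation overtakes its predecessor. Measured by the logarithm of the network size, the generations are spaced about $\log k_0$ apart, while the $j$th has a spread of order $\sqrt{j\log k_0}$. They overlap once $j$ is of order $\log k_0$, which is the threshold in Theorem 2.2.

### 2.4 Numerical properties

None of the limits above depends on $\beta$ or $\varepsilon$. For $\alpha=2$ they take a simple form, with $\lambda^*\sim(2\log k_0/\pi)^2$ and $n_c=\pi^2k_0^2/(8\log k_0)$. Table 1 lists the first three phases after the monopoly.

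| Range of $x$ | Generations below first hub | $u(x)$ | Limit of $Q_n(0)$ | Limit of $\Delta_n/n_c$ |
|---|---|---|---|---|
| $2$ to $10/3$ | 2 | $2$ to $2/3$ | $1/4$ to $9/4$ | 1 to 3 |
| $10/3$ to $22/5$ | 3 | $4/3$ to $4/5$ | $9/16$ to $25/16$ | 3 to 5 |
| $22/5$ to $38/7$ | 4 | $6/5$ to $6/7$ | $25/36$ to $49/36$ | 5 to 7 |

**Table 1** Limits in Theorem 2.4 for $\alpha=2$

In the critical window of Theorem 2.2(b), the limiting ratio is about $6.1$, $1.8$ and $1.03$ for $V=0.05$, $0.1$ and $0.25$, respectively.

### 2.5 Inference

Without truncation of small degrees, the likelihood of Boughen et al. (2025) is

$$L(\theta)=\prod_{v}f_\theta(\deg v),$$

where $\theta$ collects the four parameters of (1). Let the splice point range over the positive integers. Let the other three parameters range over a compact subset of $(0,\infty)^3$ with the true $(\alpha,\varepsilon,\beta)$ in its interior. Let $\hat\theta=(\hat\alpha,\hat\varepsilon,\hat\beta,\hat k_0)$ be any estimator with $L(\hat\theta)\ge\frac12\sup L$, and let $\hat\lambda^*$ be its Malthusian parameter.

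**Theorem 2.6.** *In the setting of Theorem 2.4, in probability,*

$$\hat\alpha\to\alpha,\qquad\hat\varepsilon\to\varepsilon,\qquad\frac{\hat\lambda^*}{\lambda^*}\to u(x)^\alpha,\qquad\frac{\log\hat k_0}{\log k_0}\to u(x).$$

*See Appendix A.7 for the proof.*

For example, take $\alpha=2$ and $n=k_0^{5/2}$. The growth model is correctly specified and the network contains $k_0^{1/2+o(1)}$ hubs, yet the fitted splice point is $k_0^{3/2+o(1)}$. The snapshot does contain the correct order of magnitude, since $\log\Delta_n/(\hat\alpha\log k_0)\to1$ by Theorem 2.4(c). The likelihood misses it because it is dominated by the small degrees, through which it reads $k_0$ off the Malthusian equation.

## 3 Conclusion and Discussion

Splicing a linear tail onto a super-linear preference function removes the monopoly, but the limiting degree distribution takes over only at sizes beyond every power of the splice point. We located this threshold, described the phases that precede it, and determined their effect on the snapshot likelihood.

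The results are asymptotic in $\log k_0$, and we do not propose them as numerical approximations for small splice points, such as the value 10 in the simulations of Boughen et al. (2025). They suggest caution when a fit returns both $\alpha>1$ and a large $k_0$.

Theorem 2.2 covers all network sizes, whereas Theorems 2.4 and 2.6 exclude the critical exponents themselves. We have not treated $\alpha\le1$, where the unspliced process does not explode, or networks in which each new node brings several edges.

## Appendix A Proofs and Derivations

Throughout, we write

$$K=k_0,\qquad \ell=\log K,\qquad g(k)=k^\alpha+\varepsilon,\qquad R=\lceil\ell^{2q}\rceil .$$

The positive constants $c,C,\delta$ may change from line to line, and $K$ is taken large.

### A.1 Proof of Proposition 2.1

Let $\Lambda=(c_\alpha\ell)^\alpha$ and $\lambda=w\Lambda$, with $w$ in a compact subset of $\{\operatorname{Re}w>0\}$. In $\sum_{i<R}\log(1+\lambda/g(i))$, the term $i=0$ is $O(\log\ell)$. The other terms form a Riemann sum of mesh $\Lambda^{-1/\alpha}$, dominated by $C\log(1+Cy^{-\alpha})$. Since

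$$\int_0^\infty\log(1+wy^{-\alpha})\,dy=\frac{\pi w^{1/\alpha}}{\sin(\pi/\alpha)},$$

we obtain

$$-\log P_R(\lambda)=\ell\,(\alpha w^{1/\alpha}+o(1)).\tag{A1}$$

Next, $|P_k(\lambda)|$ decreases in $k$ and is $O(|\lambda|^{-k})$ for each fixed $k$. As $R$ grows only like a power of $\ell$,

$$\sum_{k=d}^R|P_k(\lambda)|=O(|\lambda|^{-d})\quad\text{for fixed }d\ge1.\tag{A2}$$

This bound needs only $\operatorname{Re}\lambda>0$ and $|\lambda|\ge\ell^\delta$.

Finally, $\sum_{i\ge R}|\lambda|/g(i)=O(\ell^{-\alpha})$, so $P_k(\lambda)\sim P_R(\lambda)$ uniformly for $R\le k\le K$. A node that starts at degree $K$ has mean birth rate $g(K)e^{\beta t}$ at time $t$, which gives

$$\sum_{k>K}P_k(\lambda)=P_K(\lambda)\frac{g(K)}{\lambda-\beta}.\tag{A3}$$

Because $K=o(g(K)/\Lambda)$, this dominates the sum over $R<k\le K$. For real $w$ we conclude that

$$\sum_{k\ge1}P_k(w\Lambda)=o(1)+K^{\alpha(1-w^{1/\alpha})+o(1)}.$$

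Hence $\lambda^*\sim\Lambda$, and the Malthusian equation gives $P_K(\lambda^*)g(K)/\lambda^*\to1$. The argument is unchanged if the parameters vary with $K$ and converge in $(1,\infty)\times(0,\infty)^2$, which proves uniformity. $\square$

For the remaining proofs we **divide all birth rates by $\lambda^*$**. A node of degree $K+i$ then has rate $B+\xi i$, where

$$B=g(K)/\lambda^*=K^{\alpha+o(1)},\qquad \xi=\beta/\lambda^*=O(\ell^{-\alpha}).$$

Define

$$p_k(w)=P_k(w\lambda^*),\qquad\pi_k=p_k(1),\qquad a=\sum_{k=1}^Rp_k,\qquad m=\frac{\sum_{k>R}p_k}{1-a}.$$

Thus $\pi_k=\bar F(k-1)$, $m(1)=1$ and $B\pi_K\to1$. We have shown that, locally uniformly on $\{\operatorname{Re}w>0\}$,

$$a=O(\ell^{-\alpha}),\qquad p_k\sim p_K\ \ (R\le k\le K),\qquad m\sim Bp_K/w,\tag{A4}$$

$$\ell^{-1}\log p_K\to-\alpha w^{1/\alpha},\qquad\ell^{-1}\log m\to\alpha(1-w^{1/\alpha}).\tag{A5}$$

Also $\log p_k=O(\ell)$ uniformly in $k\le K$. These functions are holomorphic, so the estimates may be differentiated by Cauchy's formula.

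### A.2 The tree when the first hub appears

The bound on the other degrees in the next lemma is essentially due to Oliveira and Spencer (2005). We include a proof for our weights.

**Lemma A.1.** *For every $\eta>0$ there is $A$ such that, for all $K$, the following holds with probability at least $1-\eta$. When the first hub appears, the tree has at most $AK$ nodes and every other node has degree at most $A$.*

*Proof.* Until that step, the tree coincides with the one grown with weights $g$. It suffices to show that in the latter tree both $N/\Delta_N$ and the second largest degree are almost surely bounded over all sizes $N\ge2$.

First, $\Delta_N\to\infty$. Otherwise the total weight would be $O(N)$, and the root would be chosen infinitely often.

Fix $k_1\ge2$ with $2\varepsilon k_1^{-\alpha}<1$. Put $\gamma_k=\prod_{k_1\le i<k}(1-2\varepsilon i^{-\alpha})$, which has a positive limit. When $\Delta_N=k\ge k_1$, consider the quantity $\gamma_k(N-1)/(k-1)$. Choices that increase the maximum degree have total weight at least $k^\alpha$, and change it by

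$$-\gamma_k\left(\frac{N-k}{k(k-1)}+\frac{2\varepsilon N}{k^{\alpha+1}}\right).$$

The other choices have total weight at most $k^{\alpha-1}(N-k)+\varepsilon N$, and change it by $\gamma_k/(k-1)$. As $1/(k-1)\le2/k$, the quantity is a non-negative supermartingale. Hence $\sup_NN/\Delta_N<\infty$.

On the event that this supremum is at most $C$, the total weight at size $N$ is at least $(N/C)^\alpha$. The probability that this event holds and the $i$th node ever has $d$ children is at most

$$\prod_{k<d}g(k)\,\Big(\sum_{N\ge i}(C/N)^\alpha\Big)^d=O\big(i^{-(\alpha-1)d}\big).$$

For $d>1/(\alpha-1)$ this is summable, so only finitely many nodes reach degree $d$.

It remains to exclude two nodes of infinite degree, for which we use Rubin's argument (Davis 1990). In continuous time, both would explode at the instant when the births first accumulate. This has probability zero, because the difference of their explosion times has a continuous law. $\square$

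We now reset time to zero when the first hub appears, and condition on any tree satisfying Lemma A.1. All estimates below are uniform over such trees for fixed $A$, which suffices for convergence in probability. Let $Z_k(t)$ be the number of nodes with degree at least $k$ at time $t$, and let $\tau_n$ be the time when the size $Z_0$ reaches $n$.

### A.3 Expected degree counts

The *main family* consists of the children born to the first hub after time zero, together with all their descendants. Call a birth *late* if the parent already has at least $R$ children. A member of the main family belongs to *wave* $j$ if its line of descent contains exactly $j$ late births, not counting the birth to the first hub.

For $0\le k\le K$, let $z_{k,j}(t)$ be the expected number of nodes in wave $j$ with degree at least $k$, and let $z_k=\sum_jz_{k,j}$. Summing over lines of descent gives

$$\hat z_{k,j}(w):=\int_0^\infty e^{-wt}z_{k,j}(t)\,dt=\frac{B\,p_k(w)\,m(w)^j}{w(w-\xi)(1-a(w))}.\tag{A6}$$

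Since $z_{k,j}$ is non-decreasing,

$$z_{k,j}(t)\le we^{wt}\hat z_{k,j}(w).\tag{A7}$$

For real $w$, let $\psi_{k,j}(t)=e^{-wt}z_{k,j}(t)/\hat z_{k,j}(w)$. This is a probability density, with mean $\mu_{k,j}=-(\log\hat z_{k,j})'(w)$ and variance $v_{k,j}=(\log\hat z_{k,j})''(w)$. Let $\varphi$ be the standard normal density.

**Lemma A.2.** *Suppose that $j\ge1$ or $k=K$, and write $v=v_{k,j}$. Uniformly in such $j,k$, in $t$, and in $w$ in compact subsets of $(0,\infty)$, we have $v\asymp(j+1)\ell$ and*

$$\sqrt v\,\psi_{k,j}(t)=\varphi\Big(\frac{t-\mu_{k,j}}{\sqrt v}\Big)+O(v^{-1/2}),\qquad\sqrt v\,\psi_{k,j}(t)\le Ce^{-|t-\mu_{k,j}|/\sqrt v}.$$

*Proof.* Put $\kappa=(j+1)\ell$. By (A5), (A6) and Cauchy's formula, the first three derivatives of $\log\hat z_{k,j}$ are $O(\kappa)$ in a complex neighbourhood of the compact set.

The function $\hat z_{k,j}$ is $p_R^{\max(j,1)}$ times the Laplace transform of a positive measure. At least $c\ell$ indices $i<R$ satisfy $g(i)\le\lambda^*$. Therefore

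$$\left|\frac{\hat z_{k,j}(w+\mathrm i\theta)}{\hat z_{k,j}(w)}\right|\le(1+c\theta^2)^{-c\kappa},\qquad\theta\in\mathbb R.$$

Letting $\theta\to0$ gives $v\ge c\kappa$.

For $|\theta|\le\kappa^{-1/3}$, the ratio inside the modulus equals $e^{-\mathrm i\mu_{k,j}\theta-v\theta^2/2}(1+O(\kappa|\theta|^3))$. The integral of its modulus over the remaining $\theta$ is $O(e^{-c\kappa^{1/3}})$. Fourier inversion proves the first estimate.

In particular, the density with parameter $w+h$ is at most $Cv^{-1/2}$ when $|h|=v^{-1/2}$. Hence

$$\psi_{k,j}(t)\le Cv^{-1/2}e^{ht}\frac{\hat z_{k,j}(w+h)}{\hat z_{k,j}(w)}\le Cv^{-1/2}e^{h(t-\mu_{k,j})}.$$

Choosing the sign of $h$ proves the second estimate. $\square$

We first apply this at times of order $\ell$. For $s>0$, define

$$H_j(s)=\alpha+\inf_{w>0}\{ws+j\alpha(1-w^{1/\alpha})\}=\alpha(j+1)-(\alpha-1)j^qs^{1-q},$$

and let $H=\max_{j\ge0}H_j$. For $j\ge1$, the infimum is attained at $w=(j/s)^q$. We have $H_{j+1}(s)>H_j(s)$ exactly when $s>s_j$, where

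$$s_j=\Big(\frac{(j+1)^q-j^q}{q}\Big)^{\alpha-1}.$$

Thus $H=\alpha$ on $(0,s_0]$, and $H$ is continuous and strictly increasing afterwards, with $H(s_j)=x_j$. On $(s_{j-1},s_j)$ the maximum is attained only by $H_j$. On this interval, $x=H(s)$ is equivalent to

$$s=j\,u(x)^{1-\alpha},\qquad\text{that is,}\qquad (j/s)^q=u(x)^\alpha.\tag{A8}$$

**Lemma A.3.** *Let $t/\ell\to s\in(0,\infty)$.*

*(a) We have $z_0(t)\le K^{H(s)+o(1)}$. If $s<s_0$, then $\sum_{j\ge1}z_{0,j}(t)\le K^{\alpha-\delta}$. If $s>s_0$, then $z_k(t)=K^{H(s)+o(1)}$ for fixed $k$, and $z_K(t)=K^{H(s)-\alpha+o(1)}$.*

*(b) If $s_{j-1}<s<s_j$, there are $w_K\to(j/s)^q$ such that, uniformly for $|r|\le3$,*

$$
\begin{aligned}
z_k(t+r)&=z_0(t)\,e^{w_Kr}p_k(w_K)\,(1+O(\ell^{-1/2}))&&\text{for fixed }k,\\
z_K(t+r)&\sim z_0(t)\,e^{w_Kr}\,w_K/B,\\
z_k(t+r)&\le C\sqrt\ell\,z_0(t)\,p_k(c)&&\text{for all }k\le K.
\end{aligned}
$$

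*Moreover, the expected number of members of the main family at time $t+r$ that are not exactly $j+1$ generations below the first hub is $o(z_0(t))$.*

*Proof.* For fixed $j$, (A5) and (A7) give $z_{0,j}(t)\le K^{H_j(s)+o(1)}$. Taking $w=2$ shows that the waves $j\ge J$ contribute at most $K^{\alpha+2s-cJ+o(1)}$ in total. By (A4), $\hat z_{K,j-1}\sim(w/B)\hat z_{0,j}$, so the same bounds, divided by $B$, hold for $z_{K,j-1}$. This proves all upper bounds in (a).

Fix $j\ge1$. Since $\mu_{0,j}(w)/\ell\to jw^{-1/q}$ locally uniformly, there are $w_K\to(j/s)^q$ with $\mu_{0,j}(w_K)=t$. Lemma A.2 gives

$$z_{0,j}(t)=\frac{e^{w_Kt}\hat z_{0,j}(w_K)}{\sqrt{2\pi v_{0,j}}}\,(1+O(\ell^{-1/2}))=K^{H_j(s)+o(1)}.$$

Replacing the indices $(0,j)$ by $(k,j)$ with $k$ fixed multiplies the transform by $p_k$. Replacing them by $(K,j-1)$ multiplies it by $p_K/m\sim w/B$. In both cases, the mean and variance change by $O(1)$. Lemma A.2 therefore gives the first two formulas of (b) for the individual waves, and with them the lower bounds in (a). When $s_{j-1}<s<s_j$, the other waves are smaller by a factor $K^{-\delta}$, so the two formulas hold for the sums.

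For the third formula, apply (A7) at time $t+r$, with $w=w_K$ for wave $j$ and with suitable $w\ge c$ for the other waves, as above. For $k=0$, these bounds sum to $O(\sqrt\ell\,z_0(t))$. For general $k$, each is multiplied by $p_k(w)\le p_k(c)$.

Finally, the nodes of wave $j$ that are more than $j+1$ generations below the first hub have transform $(1-(1-a)^{j+1})\hat z_{0,j}$. By the argument for (A7), their expected number is $O(\ell^{1/2-\alpha}z_0(t))$. $\square$

For later times, put

$$\mu=-(\log m)'(1),\qquad\omega_k=-\frac{(\log p_k)'(1)}{\mu}=\frac1\mu\sum_{i<k}\frac{\lambda^*}{\lambda^*+g(i)}.$$

By (A4) and (A5), $\mu\sim\ell$. The sequence $\omega_k$ increases from $0$ in steps of at most $1/\mu$, and both $\omega_R$ and $\omega_K$ tend to $1$.

**Lemma A.4.** *If $t\ge c\ell^2$ and $V=t/(q\ell^2)$, then uniformly in $0\le k\le K$,*

$$z_k(t)\sim\frac{B\pi_ke^t}{\mu}\,\Theta_V(t/\mu-\omega_k).$$

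*Proof.* Take $w=1$. Then $\hat z_{k,j}(1)\sim B\pi_k$, and this value does not depend on $j$. Wave $0$ contributes $O(Be^{t/2})$ by (A7) with $w=1/2$, which is negligible because $\pi_k\ge K^{-\alpha}$. It remains to estimate $\sum_{j\ge1}\mu\psi_{k,j}(t)$.

By (A5) and (A6),

$$\mu_{k,j}=\mu(j+\omega_k)+O(1),\qquad v_{k,j}=(1+o(1))\,j\ell/q+O(\ell).$$

Put $J=t/\mu\asymp V\ell$ and fix a large $M$. We apply Lemma A.2 in three ranges.

- For $|j-J|\le M\sqrt V$, we have $v_{k,j}/\mu^2\sim V$. Each term equals $V^{-1/2}\varphi((J-\omega_k-j)/\sqrt V)+o(V^{-1/2})$, and there are $O(M\sqrt V)$ terms.
- For the other $j\in[J/2,2J]$, each term is at most $CV^{-1/2}e^{-c|j-J|/\sqrt V}$. Their sum is $O(e^{-cM})$.
- For $j\notin[J/2,2J]$, each term is at most $C\sqrt\ell\exp(-c\sqrt{\ell\max(j,J)})$. Their sum is $o(1)$.

Letting $K\to\infty$ and then $M\to\infty$ shows that the sum is $\Theta_V(J-\omega_k)+o(1)$. The lemma follows, as $\Theta_V$ is bounded away from zero when $V$ is. $\square$

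### A.4 Concentration of the degree counts

Fix $k\le K$ and write $z=z_k$. Start a node at degree $d$, and let $y_d(t)$ be the expected number of nodes with degree at least $k$ at time $t$, among this node and its new descendants. Set $y_d$ and $z$ to zero at negative times. The function $y_d(t)$ is non-decreasing in $t$. It is also non-decreasing in $d$, by coupling, since $b$ is non-decreasing. We record three consequences of the branching structure.

First, $z(t)=\int_0^tBe^{\xi r}y_0(t-r)\,dr$. Hence $z'=By_0+\xi z$ is non-decreasing, and

$$By_0(t)\le z'(t)\le z(t+1).\tag{A9}$$

Second, $y_d(t)=1+z(t)b(d)/b(K)$ for $d\ge K$, and the backward equation reads $y_d'=(b(d)/\lambda^*)(y_{d+1}-y_d+y_0)$. By (2) and summation by parts, $\sum_df(d)y_d$ equals its own derivative. Therefore

$$\sum_df(d)y_d(t)=y_0(t)+\sum_d\bar F(d)\,(y_{d+1}(t)-y_d(t))=\pi_ke^t.\tag{A10}$$

By monotonicity in $d$, this gives

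$$z(t)\le y_K(t)\le\pi_ke^t/\pi_K\le2B\pi_ke^t.\tag{A11}$$

Third, for $d\le A$, a newborn node has degree $d$ at age $1$ with probability at least $c(\lambda^*)^{-A}$. Hence $y_d(t)\le K^{o(1)}y_0(t+1)$. Let $Y_k(t)$ be the contribution of the main family to $Z_k(t)$. Lemma A.1 and (A9) give

$$\mathbb E[Z_k(t)-Y_k(t)]\le1+K^{1-\alpha+o(1)}z(t+2).\tag{A12}$$

**Lemma A.5.** *Suppose that either (i) $t/\ell\to s\in(s_0,\infty)$, and $k$ is fixed or equal to $K$; or (ii) $t\ge c\ell^2$ and $k\le K$. Then*

$$\mathbb E|Z_k(t)-z_k(t)|\le K^{-\delta}z_k(t),$$

*uniformly in $k$ in case (ii).*

*Proof.* By Lemmas A.3 and A.4, in both cases

$$z(t+2)\le K^{o(1)}z(t),\qquad t\le K^{-\delta}z(t),\qquad B\pi_ke^t\le K^Cz(t).\tag{A13}$$

In view of (A12), it suffices to prove that $\operatorname{Var}Y_k(t)\le K^{-\delta}z(t)^2$.

Let $X^\circ(t)=\sum_iy_0(t-\sigma_i)$, where $\sigma_i$ are the birth times of the new children of the first hub. For a newborn node whose children arrive at ages $\sigma_i'$, let

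$$X(r)=\mathbb I\{\text{its degree at age }r\text{ is at least }k\}+\sum_iy_0(r-\sigma_i').$$

These variables have means $z(t)$ and $y_0(r)$. Iterating the conditional variance formula over generations gives the standard identity

$$\operatorname{Var}Y_k(t)=\operatorname{Var}X^\circ(t)+\int_0^t\operatorname{Var}X(r)\,z_0'(t-r)\,dr.\tag{A14}$$

The iteration is valid because, for fixed $K$, the population is dominated by a Yule process.

Births at rates $B+\xi i$ form a mixed Poisson process with intensity $WBe^{\xi r}$, where $W$ is gamma distributed with mean $1$ and variance $\xi/B$. Indeed, given $i$ points up to time $r$, the conditional mean of this intensity is $B+\xi i$. Consequently,

$$\operatorname{Var}X^\circ(t)=\int_0^ty_0(t-r)^2Be^{\xi r}dr+\frac{\xi}{B}z(t)^2\le\frac{z(t)z'(t)}{B}.$$

Now write $X=X_1+X_2$, where $X_1$ contains the indicator and the terms of the first $K$ children. Since $X_1(r)\le1+Ky_0(r)$,

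$$\mathbb EX_1(r)^2\le(1+Ky_0(r))\,y_0(r).$$

Let $T$ be the age at which the node becomes a hub. Given $T$, the variable $X_2(r)$ is a copy of $X^\circ(r-T)$, and $\mathbb Ez(r-T)\le y_0(r)$. For any $h>0$, splitting on the event $\{T<h\}$ gives

$$\mathbb EX_2(r)^2\le y_0(r)\Big(\frac{z'(r)}{B}+z(r-h)\Big)+\Pr(T<h)\,z(r)^2.$$

Every member of the main family present at time $t-r+1$ contributes at least $y_0(r)$ to the expected count at time $t+1$. Together with (A9), this yields

$$z_0'(t-r)\,y_0(r)\le z_0(t-r+1)\,y_0(r)\le z(t+1).$$

Substituting into (A14), and using (A11) for the last term, we find

$$\operatorname{Var}Y_k(t)\le2z(t+1)\Big(t+\frac{K+2}{B}z(t)+\int_0^{t-h}z(r)\,dr\Big)+C\Pr(T<h)\,B^3\pi_k^2e^{2t}.$$

Take $h=\ell/w$, with $w$ a large constant. By (A5),

$$\Pr(T<h)\le e^{wh}p_K(w)=K^{1-\alpha w^{1/\alpha}+o(1)}.$$

By (A13), the last term of the variance bound is thus at most $K^{-1}z(t)^2$ when $w$ is large enough. The integral is at most $K^{-\delta}z(t)$. In case (i), this follows from Lemma A.3(a) and the strict monotonicity of $H$. In case (ii), it follows from (A11) and Lemma A.4. Since $K/B=K^{1-\alpha+o(1)}$, the proof is complete. $\square$

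### A.5 Proof of Theorem 2.2

Suppose first that $\log n\ge c\ell^2$, and define $t_n$ by $z_0(t_n)=n$. By (A11), $t_n\ge\log n-O(\ell)$. Lemma A.4 therefore applies, and gives $t_n=\log n+O(\ell)$. For fixed $\eta>0$, it also gives $z_k(t_n\pm\eta)\sim e^{\pm\eta}z_k(t_n)$ uniformly in $k\le K$.

By Lemma A.5 and a union bound, $Z_k(t_n\pm\eta)/z_k(t_n\pm\eta)\to1$ in probability, uniformly over $k\in\{0,\dots,R\}\cup\{K\}$. This extends to $R<k<K$ by monotonicity in $k$, because $z_R\sim z_K$ at these times. Taking $k=0$ shows that $|\tau_n-t_n|<\eta$ with probability tending to one. Since $Z_k$ is non-decreasing in time and $\eta$ is arbitrary, we conclude that

$$\max_{1\le k\le K}\left|Q_n(k-1)-\frac{\Theta_{V_n}(t_n/\mu-\omega_k)}{\Theta_{V_n}(t_n/\mu)}\right|\to0$$

in probability, where $V_n=t_n/(q\ell^2)$.

If $V_n\to\infty$, then $\Theta_{V_n}\to1$ uniformly, and so $D_n\to0$. If $V_n\to V\in(0,\infty)$, we use the fact that the points $\omega_k$ become dense in $[0,1]$, a full period of $\Theta_V$. By the Jacobi triple product, $\Theta_V(y)$ is a strictly increasing function of $\cos2\pi y$. This proves (b).

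It remains to prove (a), which also gives the "only if" statement by passing to a subsequence. The idea is that a network close to the limiting distribution stays close to it in conditional mean, whereas Lemma A.4 shows that it is not close at a later time.

Let $\log n\le C_0\ell^2$ and $t=(C_0+1)\ell^2$. By Lemmas A.4 and A.5, $\tau_n<t$ with probability tending to one. By Lemma A.4, there are $c_0>0$ and a deterministic $k=k(K)\le K$ such that

$$\left|\frac{z_k(t)}{\pi_kz_0(t)}-1\right|\ge c_0.\tag{A15}$$

If the first hub appears after size $n$, then $D_n\ge1$. We may therefore assume that $\tau_n\ge0$. Let $\mathcal G$ be the history up to time $\min(\tau_n,t)$. On the event $E=\{D_n\le\eta,\ \tau_n<t\}$, with $r=t-\tau_n$, the strong Markov property gives

$$\frac1n\mathbb E[Z_k(t)\mid\mathcal G]=y_0(r)+\sum_{d\ge0}\bar F_n(d)\,(y_{d+1}(r)-y_d(r)).$$

Compare this with (A10). The increments of $y_d$ are non-negative, so the terms with $d<K$ differ in total by at most $\eta\pi_ke^r$. For $d\ge K$, each increment equals $\xi z_k(r)/B$, which is at most $2\xi\pi_ke^r$ by (A11). Both $\bar F_n$ and $\bar F$ sum to at most one. Hence, on $E$,

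$$\left|\frac{\mathbb E[Z_k(t)\mid\mathcal G]}{n\pi_ke^r}-1\right|\le\eta+2\xi,$$

and the same holds with $k$ replaced by $0$.

On the other hand, Lemma A.5 and Jensen's inequality show that these two conditional expectations are asymptotic in probability to $z_k(t)$ and $z_0(t)$. If $\eta$ is small in terms of $c_0$, then (A15) forces $\Pr(E)\to0$. $\square$

### A.6 Proofs of Theorems 2.3 and 2.4

We begin with the maximum degree. If $t=O(\ell)$ and $Bt\ge K^{1+\delta}$, then

$$\frac{\text{maximum degree at time }t}{Bt}\to1\quad\text{in probability}.\tag{A16}$$

Indeed, the first hub has rate at least $B$. Since $\xi t\to0$, every node of degree at most $K+2Bt$ has rate at most $B(1+o(1))$. For fixed $\eta\in(0,1)$, a Poisson tail bound shows that a given node exceeds degree $K+(1+\eta)Bt$ with probability at most $e^{-cK}$. The expected number of nodes is $K^{O(1)}$, so (A16) follows.

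*Proof of Theorem 2.3.* Note that $n_c\sim s_0B\ell$. For $\eta>0$, Lemmas A.3(a) and A.5 give $\tau_n\le(s_0+\eta)\ell$ with probability tending to one. Together with (A16) and $\Delta_n\le n$, this proves the upper bound.

For the lower bound, put $t=(1-\eta)\min(n,n_c)/B$ and $t_1=(1-\eta/2)s_0\ell$, so that $t\le t_1$. Let $e(t)$ be the expected size of the main family, excluding the children of the first hub.

The waves $j\ge1$ contribute at most $K^{\alpha-\delta}$ to $e(t_1)$. For wave $0$, apply the argument for (A7) with $w=1/\ell$. Here $\xi=o(w)$, and $a(w)=o(1)$ by (A2). The contribution is therefore at most

$$e^{wt_1}\frac{B}{w-\xi}\,\frac{a(w)}{1-a(w)}=o(B\ell).$$

The function $e$ vanishes at zero and is convex, for the same reason as $z$. Hence $e(t)\le(t/t_1)e(t_1)=o(Bt)$.

By (A12), the expected number of nodes outside the main family is at most $K^{1+o(1)}$, which is $o(Bt)$ because $x>1$. Thus $Z_0(t)/(Bt)\to1$ in probability, and so $\tau_n>t$ with probability tending to one. Now (A16) gives the lower bound. $\square$

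*Proof of Theorem 2.4.* Define $t_n$ by $z_0(t_n)=n$. By Lemma A.3(a), $t_n/\ell\to s$ with $H(s)=x$. By (A8), $s=ju^{1-\alpha}$, and the numbers in Lemma A.3(b) satisfy $w_K\to u^\alpha$.

Apply Lemmas A.3(b) and A.5 at the times $t_n\pm\ell^{-1/3}$. With probability tending to one, $\tau_n$ lies between these times. By monotonicity, again with probability tending to one,

$$Z_k(\tau_n)=n\,p_k(w_K)\,(1+O(\ell^{-1/3}))\tag{A17}$$

for each fixed $k$. In the same way, $BZ_K(\tau_n)/n\to u^\alpha$ in probability. Since $p_k(w_K)/\pi_k\to u^{-\alpha k}$ and $B\pi_K\to1$, this proves (a).

Part (b) follows from the last statement of Lemma A.3(b), (A12) and Markov's inequality. Part (c) follows from (A16), which gives $\Delta_n/n_c\to s/s_0=j(q/u)^{\alpha-1}$. $\square$

### A.7 Proof of Theorem 2.6

Write $N_k=Z_k(\tau_n)$ and $o_k(\theta)=b_\theta(k)/\lambda^*_\theta$. Then

$$\log L(\theta)=\sum_{k\ge0}S_k(o_k(\theta)),\qquad S_k(o)=N_{k+1}\log o-N_k\log(1+o)\le0.$$

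For $k\le2$, the function $S_k$ is maximised at $\tilde o_k=N_{k+1}/(N_k-N_{k+1})$. We show that these three terms control the likelihood.

Put $\lambda_n=w_K\lambda^*\sim(uc_\alpha\ell)^\alpha$. With probability tending to one,

$$\tilde o_k=\frac{g(k)}{\lambda_n}(1+O(\ell^{-1/3}))\quad(k\le2),\qquad N_3\asymp n\ell^{-3\alpha},\tag{A18}$$

$$\sum_{k=4}^RN_k\le n\ell^{3/4-4\alpha},\qquad N_R\le nK^{-\delta}.\tag{A19}$$

Here (A18) follows from (A17). For (A19), combine the third formula of Lemma A.3(b) with (A1), (A2), (A12) and Markov's inequality. We work on this event.

**A parameter that maximises the first three terms.** The equations $(k^{\alpha'}+\varepsilon')/\lambda'=\tilde o_k$ for $k=0,1,2$ have the solution

$$\lambda'=\frac1{\tilde o_1-\tilde o_0},\qquad\varepsilon'=\lambda'\tilde o_0,\qquad2^{\alpha'}=\lambda'(\tilde o_2-\tilde o_0).\tag{A20}$$

By (A18), $\lambda'\sim\lambda_n$, $\varepsilon'\to\varepsilon$ and $\alpha'=\alpha+O(\ell^{-1/3})$. Let

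$$P_k'=\prod_{i<k}\frac{i^{\alpha'}+\varepsilon'}{\lambda'+i^{\alpha'}+\varepsilon'}.$$

The calculation in Appendix A.1 gives $\sum_{k=1}^RP_k'=o(1)$, and $P_k'=K^{-\alpha u+o(1)}$ uniformly for $k\ge R$. By (A3), $\lambda'$ is the Malthusian parameter for splice point $k$ and slope $\beta'$ if

$$\lambda'-\beta'=G(k):=\frac{(k^{\alpha'}+\varepsilon')P_k'}{1-\sum_{i=1}^kP_i'}>0 .$$

Fix $0<\eta<u\min(1,\alpha-1)$, and let $K^{u-\eta}\le k\le K^{u+\eta}$. In this range, the denominator tends to one, $G(k)=k^\alpha K^{-\alpha u+o(1)}$, and $G(k+1)/G(k)=1+O(K^{-\delta})$. Some $k'$ in the range therefore satisfies $G(k')=\lambda'-\beta+o(1)$.

Set $\beta'=\lambda'-G(k')$, so that $\beta'\to\beta$. The parameter $\theta'=(\alpha',\varepsilon',\beta',k')$ is admissible, and $o_k(\theta')=\tilde o_k$ for $k\le2$.

**The remaining terms at $\theta'$.** A node of degree $d\ge3$ contributes

$$\sum_{i=3}^{d-1}\log\big(1+1/o_i(\theta')\big)+\log\big(1+o_d(\theta')\big)$$

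to $-\sum_{k\ge3}S_k(o_k(\theta'))$. This is $O(\ell^{-\alpha})$ for $d=3$, and $O((d-3)\log\ell)$ for $4\le d<R$. For $R\le d\le n$ it is $O(\ell^{\alpha+1})$, because $c(i+1)\le b_{\theta'}(i)\le C(i+1)^{\alpha'}$. By (A18) and (A19), and since $\alpha>1$,

$$-\sum_{k\ge3}S_k(o_k(\theta'))=O(n\ell^{3/4-4\alpha}\log\ell)=O(N_3\ell^{-1/4}).$$

**The estimator.** Since $L(\hat\theta)\ge L(\theta')/2$ and every $S_k$ is non-positive,

$$\sum_{k=0}^2\big[S_k(\tilde o_k)-S_k(o_k(\hat\theta))\big]=O(N_3\ell^{-1/4}).$$

The function $y\mapsto S_k(\tilde o_k)-S_k(\tilde o_ke^y)$ is convex, with minimum zero at $y=0$. Its second derivative is at least $cN_{k+1}\ge cN_3$ for $|y|\le1$. It follows that

$$o_k(\hat\theta)=\tilde o_k\,(1+O(\ell^{-1/8})),\qquad k=0,1,2.$$

In particular, $\hat\varepsilon/\hat\lambda^*\to0$, so $\hat\lambda^*\to\infty$. This forces $\hat k_0\to\infty$, because (2) gives $\lambda^*_\theta\le2\sup_db_\theta(d)/(d+1)$, which is bounded when the splice point is bounded.

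We may therefore apply the inversion (A20) to $o_0(\hat\theta),o_1(\hat\theta),o_2(\hat\theta)$. This yields $\hat\lambda^*\sim\lambda_n\sim u^\alpha\lambda^*$, $\hat\varepsilon\to\varepsilon$ and $\hat\alpha=\alpha+O(\ell^{-1/8})$. Finally, $\log\lambda_n=O(\log\ell)$, so the uniform version of Proposition 2.1 gives

$$c_{\hat\alpha}\log\hat k_0\sim(\hat\lambda^*)^{1/\hat\alpha}\sim\lambda_n^{1/\alpha}\sim u\,c_\alpha\log k_0.\qquad\square$$
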